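# The $n^{-4/7}$ Rate for Hessian-Lipschitz Inverse Problems Is Optimal Even When the Prior or the Likelihood Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative image reconstruction pays for two operations: evaluating the score of the prior and applying the forward model. When both terms of the objective have Lipschitz gradients and Hessians, *Restarted Inertia with Score-based Priors (RISP)* reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-7/4})$ operations of each kind. We prove that, in the worst case, neither count improves when the other term is given to the algorithm in full. For each small $\varepsilon$ we construct one known regularizer for which linear inverse problems require $\Omega(\varepsilon^{-7/4})$ applications of the forward operator. We also construct one known data-fidelity term for which Gaussian priors require $\Omega(\varepsilon^{-7/4})$ score calls. The known terms are built from a codebook of exponential size. The bounds hold for randomized and batched algorithms, in dimension polynomial in $1/\varepsilon$ and the batch size. We match their dependence on all four smoothness constants by a new analysis of the proximal form of RISP, which assumes exact proximal steps but no convexity.

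## 1 Introduction

Variational imaging methods seek a stationary point of $F=f+g$, where $f$ measures the fit to the data and $g$ encodes the prior. Renaud, Hermant, Wei and Sun [1] recently accelerated such methods with restarted inertia. Their RISP algorithms find a point with $\|\nabla F\|\le\varepsilon$ in

$$O\big(\Delta\,(L_f+L_g)^{1/2}(\rho_f+\rho_g)^{1/4}\varepsilon^{-7/4}\big)\tag{1}$$

iterations, which is a rate of $n^{-4/7}$. Here $\Delta$ is the initial gap, and $L_f,L_g$ and $\rho_f,\rho_g$ are the Lipschitz constants of the gradients and Hessians. This order is now known to be optimal when $F$ is a single black box [5, 6].

In imaging, however, the two terms are available separately, and one often costs far more than the other. In large scattering problems the expensive term is a least-squares loss, so $\rho_f=0$ and all the nonlinearity lies in the cheap term. A quadratic alone needs only $O(1/\varepsilon)$ gradients. One might therefore hope to save operator applications by spending more work on the prior. The black-box lower bounds leave this open, because they conceal the directions in which the objective is nonquadratic.

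**Contributions.** We determine the worst-case number of calls to one term when the other is free. Write $\rho=\rho_f+\rho_g$ and

$$\mathcal T(\ell)=\Delta\,\ell^{1/2}\rho^{1/4}\varepsilon^{-7/4}.$$

For Lipschitz gradients and Hessians, small $\varepsilon$ and large dimension, the answer is as follows.

| Model | Free term | A call returns | Number of calls | Charged term in the hard example |
|---|---|---|---|---|
| S | $f$ | $g$ and $\nabla g$ | $\Theta(\mathcal T(L_g))$ | Gaussian prior |
| G | $g$ | $f$ and $\nabla f$ | $\Theta(\mathcal T(L_f))$ | least squares |
| P | $g$ | as in G, or $\mathrm{prox}_{\eta f}$ | $\Theta(\mathcal T(\min\{L_f,L_g\}))$ | least squares with orthogonal rows |

The last column concerns the case where all of $\rho$ belongs to the free term.

Thus the sum $L_f+L_g$ in (1) can be split, but the sum $\rho_f+\rho_g$ cannot. The lower bounds hold for all randomized algorithms in dimension $O(\mathcal T^3)$. In dimension $O(b\mathcal T^3)$ they also bound the number of rounds when each round contains $b$ calls.

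The upper bounds are attained by RISP-Prox with exact proximal steps, a larger stepsize and a modified output average. Our analysis removes both convexity conditions of [1, Theorem 2].

## 2 Background

**Inverse problems.** For measurements $y$ of an image $x\in\mathbb R^d$ through a linear operator $A$ with Gaussian noise, the data-fidelity term is $f(x)=\frac12\|Ax-y\|^2$. Other noise models, such as the Rician model in [1], give a nonconvex $f$. Regularization by denoising [2] accesses the prior through its score $\mathsf S=-\nabla g$. We write $\mathrm{prox}_{\eta f}(z)$ for the set of global minimizers of $\eta f(x)+\frac12\|x-z\|^2$.

**Restarted inertia.** RISP builds on the method of Li and Lin [3]. An epoch of RISP-Prox starts from $x^{-1}=x^0$ and iterates

$$z^k=x^k+(1-\theta)(x^k-x^{k-1}),\qquad x^{k+1}\in\mathrm{prox}_{\eta f}\big(z^k+\eta\,\mathsf S(z^k)\big).\tag{2}$$

A new epoch starts from $x^k$ as soon as $k\sum_{t=1}^k\|x^t-x^{t-1}\|^2>B^2$. The method stops when an epoch completes $K$ steps without a restart. We then return

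$$\hat x=\frac1n\sum_{k=1}^nx^k,\qquad n\in\operatorname*{arg\,min}_{\lfloor K/2\rfloor<k\le K}\|x^k-x^{k-1}\|.\tag{3}$$

The original algorithm averages the points $z^k$ instead.

**Lower bounds.** For black-box objectives with Lipschitz gradient and Hessian, Carmon et al. [4] proved a deterministic $\Omega(\varepsilon^{-12/7})$ bound. Zhou [5] raised the exponent to $7/4$, and Zhang et al. [6] extended this to randomized algorithms.

The closest result with a free term is due to Hamaguchi, Marumo and Takeda [7]. They show that deterministic algorithms need $\Omega(\varepsilon^{-2})$ gradients of a quadratic over a known polytope. Their free term is nonsmooth, so it falls outside the assumptions of RISP.

## 3 A Chain of Planted Codewords

Our example links $N+1$ blocks $x_0,\dots,x_N\in\mathbb R^m$ by hidden orthogonal matrices. Each matrix maps one secret codeword to a noisy copy of the next. A known potential removes the noise, and this forces every approximate stationary point to decode the whole chain.

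We fix the absolute constants

$$\lambda=\tfrac1{16},\qquad\alpha=\tfrac{\lambda}{1000},\qquad\tau=\tfrac{\alpha^2}{16},\qquad\delta=\tfrac{\tau^2}2,\qquad\gamma=\tfrac{\delta^2}8 .$$

**The known potential.** Let $\mathcal C\subset\mathbb R^m$ be the set of nearly orthogonal unit vectors provided by Lemma 2. For $v\in\mathcal C$ and $h\in\mathbb R^m$, set

$$a_v(h)=\langle v,h\rangle-\tau\sqrt{1+\|h\|^2},\qquad\Psi(h)=\Big(\tau^4+\sum_{v\in\mathcal C}a_v(h)_+^4\Big)^{1/4}.$$

Let $V$ be the convex conjugate of $U=\frac\alpha2\|\cdot\|^2+\Psi$, and define

$$H(x)=\sum_{i=0}^N\big(V(x_i)-\|x_i\|^2\big)+\tfrac12\|x_N\|^2 .$$

**The hidden matrices.** Fix a public codeword $u_0$, and draw $u_1,\dots,u_N$ independently and uniformly from $\mathcal C$. Given these, draw independent orthogonal matrices $W_1,\dots,W_N$, where $W_i$ has density proportional to

$$\exp\big(\lambda m\langle u_i,W_iu_{i-1}\rangle\big)\tag{4}$$

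with respect to Haar measure.

To make $W_i$ slow to apply, we factor it. Fix an integer $\kappa\ge1$. Let $R_{i,0}=R_{i,2\kappa+1}=I$, and let $R_{i,1},\dots,R_{i,2\kappa}$ be independent Haar matrices. For $1\le l\le2\kappa+1$, put

$$O_{i,l}=R_{i,l}R_{i,l-1}^T\quad(l\ne\kappa+1),\qquad O_{i,\kappa+1}=R_{i,\kappa+1}W_iR_{i,\kappa}^T .$$

Then $O_{i,2\kappa+1}\cdots O_{i,1}=W_i$.

**The quadratic terms.** Let $J=4\kappa+3$. Between $x_{i-1}$ and $x_i$ we insert variables $w_{i,1},\dots,w_{i,J-1}\in\mathbb R^m$. We abbreviate $w_{i,0}=x_{i-1}/\sqrt J$ and $w_{i,J}=x_i/\sqrt J$, and define

$$Q_{\rm odd}=\tfrac12\|x_0-u_0\|^2+\frac{J^2}2\sum_{i=1}^N\sum_{l=0}^{2\kappa+1}\|w_{i,2l+1}-w_{i,2l}\|^2,$$

$$Q_{\rm even}=\frac{J^2}2\sum_{i=1}^N\sum_{l=1}^{2\kappa+1}\|w_{i,2l}-O_{i,l}w_{i,2l-1}\|^2 .$$

The unscaled objective is $\Phi(x,w)=H+Q$, where $Q=Q_{\rm odd}+Q_{\rm even}$. Only $Q_{\rm even}$ is random.

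## 4 Theoretical Analysis

We first state the lower bounds and then show that restarted inertia attains them.

### 4.1 Lower Bounds with a Free Term

**Assumption 1.** The score is $\mathsf S=-\nabla g$, the initial point is $0$, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** (i) $\nabla f$ is $L_f$-Lipschitz. (ii) $\nabla g$ is $L_g$-Lipschitz.

**Assumption 3.** $\nabla^2f$ is $\rho_f$-Lipschitz, $\nabla^2g$ is $\rho_g$-Lipschitz, and $\rho=\rho_f+\rho_g>0$.

These are the hypotheses of [1, Theorem 1]. We work in the high-accuracy regime

$$\rho\varepsilon\le\min\{L_f,L_g\}^2,\qquad\Delta\rho^{1/2}\varepsilon^{-3/2}\ge C_0,\tag{5}$$

where $C_0\ge 2$ is a sufficiently large absolute constant.

In each model of the table, the algorithm receives a full description of the free term. It may use randomness and unlimited computation, query anywhere, and output any point. In model P it also chooses $\eta$ at each call. When the charged term is $\frac12\|Ax-y\|^2$, we give it $y$ and allow a call to return a product with $A$ or $A^T$ instead.

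Set $\ell=L_g$ in model S, $\ell=L_f$ in model G, and $\ell=\min\{L_f,L_g\}$ in model P.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let (5) hold, let $b\ge1$ be an integer, and fix one of the three models. There exist a dimension $d\le Cb\,\mathcal T(\ell)^3$, a single free term with $\rho$-Lipschitz Hessian, and a distribution over convex quadratic charged terms such that:*

1. *every resulting pair satisfies Assumptions 1–3;*
2. *every randomized algorithm making at most $c\,\mathcal T(\ell)$ rounds of $b$ calls outputs a point with $\|\nabla F\|\le\varepsilon$ with probability at most $1/10$.*

*In model S, $g$ is a Gaussian negative log-density up to a constant. In models G and P, $f=\frac12\|Ax-y\|^2$. In model P, $AA^T$ is moreover a multiple of the identity.*

Appendix C contains the proof. A gradient of $F$ can be computed with one call, so the theorem implies the randomized black-box bound of [6]. It shows that this bound persists when only a quadratic is unknown. Some growth of the dimension is necessary, since $d+1$ gradients determine a quadratic up to a constant.

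### 4.2 Matching Rates for RISP-Prox

The guarantee in [1, Theorem 2] asks that $f$ be convex and that $g$ be $\nu$-weakly convex with $\nu\le8(\varepsilon\rho)^{1/4}\sqrt{L_f+L_g}$. For a fixed nonconvex prior, the second condition fails once $\varepsilon$ is small. Neither condition is needed, and $L_f$ can be removed from the bound.

**Theorem 2.** *Let Assumptions 1, 2(ii) and 3 hold, and let $\rho\varepsilon\le L_g^2$. Run (2)–(3) with*

$$\eta=\frac1{8L_g},\qquad K=\big\lceil L_g^{1/2}(\rho\varepsilon)^{-1/4}\big\rceil,\qquad\theta=\frac1K,\qquad B=\frac{L_g}{125\rho K^2}.$$

*The method stops within $K+10^7\,\mathcal T(L_g)$ iterations, and $\|\nabla F(\hat x)\|\le\varepsilon$. This remains true if every score evaluation has an arbitrary error of norm at most $\rho B^2$.*

Appendix D contains the proof. The theorem covers nonconvex data terms such as the Rician one, provided that the proximal problem is solved globally. It also applies with $f$ and $g$ exchanged. Together, the two theorems give the table in the introduction.

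**Corollary 1.** *Let (5) hold, with any split $\rho=\rho_f+\rho_g$.*

1. *In each model, $\Theta(\mathcal T(\ell))$ calls are necessary and sufficient to succeed with probability $2/3$ on all instances satisfying Assumptions 1–3, in all dimensions.*
2. *If in addition $f$ is convex and $L_f\ge L_g$, one algorithm using only gradients succeeds with $O(\mathcal T(L_g))$ score calls and $O\big(\mathcal T(L_f)\log(L_f\Delta/\varepsilon^2)\big)$ evaluations of $\nabla f$.*

The proof is in Appendix E.

## 5 Conclusion

Under the assumptions of RISP and in regime (5), the calls to one term need not depend on the gradient Lipschitz constant of the other. Up to absolute constants, no further worst-case saving in gradient calls is possible, even when the charged term is quadratic and the other term is fully known.

Our known potential depends on $\varepsilon$ and uses exponentially many codewords. The lower bound therefore leaves room for faster methods for restricted families of free terms, such as networks of polynomial size or pixelwise likelihoods.

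# Appendix: Proofs

## A Extended Related Works

**Separate oracle counts.** Counting the calls to each summand separately is the aim of gradient sliding [8, 9], developed for convex objectives. Corollary 1(2) uses the same inner-loop idea. The proof of Theorem 2 follows the plan of [3] and [1]: approximate $F$ by a quadratic during an epoch, and split its spectrum. We carry this out in the metric $I-\eta\nabla^2g(x^0)$, where (2) becomes an implicit step for all of $F$. Minimality of the proximal point then replaces convexity.

**Chains with slow links.** Placing an ill-conditioned quadratic path between the links of a nonconvex chain is an idea found in [10] and [5]. Disclosing hidden blocks on a fixed schedule is used in [6]. Our simulation of Haar matrices from Gaussian vectors is a version of the reduction in [11].

**Planted structure.** Truncated likelihood ratios were used to bound adaptive products with a spiked matrix in [12]. A decoding front that advances from a known seed is the mechanism of spatially coupled codes [13]. The ingredient we add is a public smooth potential that recognizes every codeword, combined with links too weak to reveal which codewords were planted.

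## B Preliminaries

We write $P_E$ for the orthogonal projection onto a subspace $E$. We use three standard facts.

**(F1)** If $\nabla^2\phi$ is $\rho$-Lipschitz and $\hat\phi$ is the second-order Taylor polynomial of $\phi$ at $x^0$, then
$$|\phi(x)-\hat\phi(x)|\le\tfrac\rho6\|x-x^0\|^3,\qquad\|\nabla\phi(x)-\nabla\hat\phi(x)\|\le\tfrac\rho2\|x-x^0\|^2.$$

**(F2)** If $\zeta$ is uniform on the unit sphere of $\mathbb R^n$ and $\|a\|\le1$, then $\Pr(|\langle a,\zeta\rangle|>t)\le2e^{-nt^2/2}$ [14, Lemma 2.2].

**(F3)** Suppose that adaptive products with a Haar matrix $R$ and its transpose have revealed $R$ on a subspace $E$. Conditionally on these products, the restriction of $R$ to $E^\perp$ is a uniformly random isometry onto $(RE)^\perp$.

Let $Z_n(t)=\mathbb E\,e^{t\zeta_1}$, with $\zeta$ as in (F2). The normalizing constant of (4) is $Z_m(\lambda m)$.

**Lemma 1.** *Let $m\ge4$, let $0\le k\le m/2$ be an integer, and let $0\le t\le\lambda m$. Then*
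$$Z_{m-k}(t)\le e^kZ_m(\lambda m),\qquad Z_m(\lambda m)\ge\tfrac\lambda4e^{\lambda^2m/3}.$$

*Proof.* The moments of $\zeta_1$ give
$$Z_n(t)=\sum_{j\ge0}\frac{(t^2/2)^j}{j!\;n(n+2)\cdots(n+2j-2)}.$$
Comparing terms yields $Z_{m-k}(t)\le Z_m\big(\lambda m\sqrt{m/(m-k)}\big)$. The first claim follows because $\sqrt{m/(m-k)}\le1+k/m$ and $\log Z_m$ is $1$-Lipschitz.

In dimension $m$, the density of $\zeta_1$ at $s$ is at least $\frac12(1-s^2)^{(m-3)/2}$. On $[\lambda/2,\lambda]$ this is at least $\frac12e^{-0.51ms^2}$, and $\lambda s-0.51s^2\ge\lambda^2/3$. Integrating over this interval proves the second claim. ∎

## C Analysis of the Planted Chain

### C.1 Proof sketch

We first construct the codebook and bound the derivatives of $V$ independently of $m$. Next, we show that every approximate stationary point has $x_N$ correlated with $u_N$. Finding such a vector takes about $N$ batches of products with the matrices $W_i$. One such batch suffices to simulate $\kappa$ rounds of oracle calls. Rescaling turns $N\kappa$ into $\mathcal T(\ell)$.

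### C.2 The codebook and the potential

**Lemma 2.** *For all sufficiently large $m$ and every integer $2\le D\le m$, there is a set $\mathcal C$ of $\lceil e^{\gamma m}\rceil$ unit vectors in $\mathbb R^m$ such that:*

1. *$|\langle v,v'\rangle|\le\delta$ for distinct $v,v'\in\mathcal C$;*
2. *every subspace $E$ of dimension at most $D$ satisfies*
$$\frac1{|\mathcal C|}\sum_{v\in\mathcal C}\exp\Big(\frac m4\min\{\|P_Ev\|^2,\gamma\}\Big)\le e^D.$$

*Proof.* Draw the vectors independently and uniformly from the sphere. By (F2), property 1 fails with probability at most $4e^{-\delta^2m/4}$.

Fix $E$. If $R^2\sim\chi^2_m$ is independent of $v$, then $Rv$ is standard Gaussian. Jensen's inequality in $R^2$ gives
$$\mathbb E\,e^{m\|P_Ev\|^2/4}\le\mathbb E\,e^{\|P_E(Rv)\|^2/4}\le2^{D/2}.$$
The summands in property 2 lie in $[0,e^{\gamma m/4}]$. By Hoeffding's inequality, their average exceeds $2^{D/2}+1$ with probability at most $\exp(-2e^{\gamma m/2})$.

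The set of projections of rank at most $D$ contains a $1/m$-net, in operator norm, of size at most $(3m)^{m^2}$. The union bound over this net tends to zero as $m$ grows. Passing from the net to an arbitrary projection changes each exponent by at most $1/4$. Finally, $e^{1/4}(2^{D/2}+1)\le e^D$. ∎

Call $v$ *active* at $h$ if $a_v(h)>0$. Define the weights $\pi_v(h)=(a_v(h)_+/\Psi(h))^3$.

**Lemma 3.** *For every $h$, the Gram matrix of the active codewords has norm at most $2$, and*

$$\sum_v\pi_v\le\frac2{\sqrt\tau},\qquad\Big\|\sum_v\pi_vv\Big\|\le\sqrt2,\qquad\Big\|\nabla U(h)-\sum_v\pi_vv\Big\|\le\alpha\|h\|+\frac\alpha2.\tag{6}$$

*Moreover $\nabla V=(\nabla U)^{-1}$, $V(0)\le0$ and $V(x)-\|x\|^2\ge-9$. The gradient and Hessian of $H$ are Lipschitz with an absolute constant $C_1\ge1$.*

*Proof.* Suppose that $k\ge1$ codewords are active. Summing their defining inequalities gives
$$k\tau\|h\|<\Big\langle\sum_{v\text{ active}}v,h\Big\rangle\le\|h\|\sqrt{k+k^2\delta}.$$
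Hence $k<2/\tau^2$, and the Gram matrix has norm at most $1+k\delta\le2$.

We have $\sum\pi_v^{4/3}\le1$. Thus $\sum\pi_v^2\le1$ and, by Hölder's inequality, $\sum\pi_v\le k^{1/4}\le2/\sqrt\tau$. The bounds (6) now follow from $2\sqrt\tau=\alpha/2$ and
$$\nabla\Psi(h)=\sum_v\pi_vv-\tau\Big(\sum_v\pi_v\Big)\frac h{\sqrt{1+\|h\|^2}}.$$

Write $\Psi=\mathcal N\circ(a_v)_v$, where $\mathcal N(a)=(\tau^4+\sum_v(a_v)_+^4)^{1/4}$ is convex and $C^3$. The Hessian of $\sqrt{1+\|h\|^2}$ is at most $I$. The chain rule therefore gives $\nabla^2\Psi\succeq-\tau(\sum\pi_v)I$, and so $\nabla^2U\succeq\frac\alpha2I$.

The partial derivatives of $\mathcal N$ of orders one to three are bounded in terms of $\tau$ alone, because $\mathcal N\ge\max\{\tau,(a_v)_+\}$. They vanish whenever they involve an inactive coordinate. Fewer than $2/\tau^2$ coordinates are active, and each $a_v$ has derivatives of orders one to three bounded by an absolute constant. Hence the second and third derivatives of $U$ are bounded by an absolute constant.

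By strong convexity, $\nabla V=(\nabla U)^{-1}$ is $2/\alpha$-Lipschitz. Also, $\nabla^2V(x)=[\nabla^2U(\nabla V(x))]^{-1}$ is Lipschitz with constant $(2/\alpha)^3\sup\|\nabla^3U\|$. The claim about $H$ follows because its Hessian is block diagonal.

Finally, $V(0)=-\min U\le0$. Since $\|\nabla\Psi\|\le2$, we have $\Psi(h)\le\tau+2\|h\|$. Taking $h=2x$ in the definition of the conjugate gives
$$V(x)-\|x\|^2\ge(1-2\alpha)\|x\|^2-4\|x\|-\tau\ge-9.\qquad∎$$

Since $Q\ge0$ and $Q(0)=\frac12$, we obtain the first of the two bounds

$$\Phi(0)-\inf\Phi\le10(N+1),\qquad0\prec\nabla^2Q\preceq5J^2I.\tag{7}$$

The upper bound on $\nabla^2Q$ follows from $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$, because each block occurs in at most two links. For definiteness, note that if the homogeneous part of $Q$ vanishes, then $x_0=0$, and every later block vanishes in turn.

### C.3 Stationary points decode the chain

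Let $\mathcal G$ be the event that, for every $1\le i\le N$,

$$\langle u_i,W_iu_{i-1}\rangle\ge\frac\lambda4,\qquad|\langle v',W_iv\rangle|\le2\delta\quad\text{for all }(v,v')\in\mathcal C^2\setminus\{(u_{i-1},u_i)\}.$$

**Lemma 4.** *If $m$ is sufficiently large and $N\le m$, then $\Pr(\mathcal G)\ge19/20$.*

*Proof.* Condition on the codewords and fix $i$. By Lemma 1, the first condition fails with probability at most
$$e^{\lambda^2m/4}/Z_m(\lambda m)\le\tfrac4\lambda e^{-\lambda^2m/12}.$$

Suppose that $v\ne u_{i-1}$. The component of $v$ along $u_{i-1}$ contributes at most $\delta$ to $|\langle v',W_iv\rangle|$. The law (4) is invariant under right multiplication by orthogonal maps fixing $u_{i-1}$. By (F2), the other component therefore contributes more than $\delta$ with probability at most $2e^{-(m-1)\delta^2/2}$. The case $v'\ne u_i$ is symmetric.

Since $|\mathcal C|^2\le4e^{\delta^2m/4}$, the union bound over all pairs and all $i$ tends to zero. ∎

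**Lemma 5.** *On $\mathcal G$, if $\|\nabla\Phi(x,w)\|\le\alpha$, then $\langle u_N,x_N\rangle\ge\frac13$ and $\|x_N\|\le2$.*

*Proof.* **(i) Eliminating the paths.** Rotate the nodes of path $i$ by the partial products of its matrices, so that every link becomes an identity link. The minimizing nodes are then equally spaced, and the minimal energy of the path is $\frac12\|x_i-W_ix_{i-1}\|^2$. Therefore
$$\bar\Phi(x):=\min_w\Phi(x,w)=\frac12+\sum_{i=0}^NV(x_i)-\langle x_0,u_0\rangle-\sum_{i=1}^N\langle x_i,W_ix_{i-1}\rangle.$$

The minimizer is $w=Yx$ for a linear map $Y$, and
$$\|(Yx)_{i,j}\|^2\le\frac1J\Big(\big(1-\tfrac jJ\big)\|x_{i-1}\|^2+\tfrac jJ\|x_i\|^2\Big).$$
Summing gives $\|Y\|\le1$. The difference $\Phi-\bar\Phi$ is a quadratic form in $w-Yx$, so $\nabla\bar\Phi=\nabla_x\Phi+Y^T\nabla_w\Phi$. Hence $\|\nabla\bar\Phi(x)\|\le2\alpha$.

**(ii) Bounding the blocks.** Put $h_i=\nabla V(x_i)$, so that $x_i=\nabla U(h_i)$. Then
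$$h_i=W_ix_{i-1}+W_{i+1}^Tx_{i+1}+e_i,\qquad\|e_i\|\le2\alpha.$$
Here and below, the first term means $u_0$ when $i=0$, and the second is absent when $i=N$.

Let $X=\max\{1,\max_i\|x_i\|\}$. By (6), $X\le\sqrt2+\alpha(2X+2\alpha)+\alpha/2$. Thus $X\le2$ and $\|h_i\|\le5$. The vector $\bar x_i=\sum_v\pi_v(h_i)v$ is then within $6\alpha$ of $x_i$, which gives

$$h_i=W_i\bar x_{i-1}+W_{i+1}^T\bar x_{i+1}+e_i',\qquad\|e_i'\|\le14\alpha.\tag{8}$$

**(iii) Decoding.** Take the inner product of (8) with a codeword $v$, and expand $\bar x_{i\pm1}$. On $\mathcal G$, the pairs that were not planted contribute at most $2\cdot2\delta\cdot2/\sqrt\tau\le\tau$ in absolute value. For $i=0$, this bound also absorbs $\langle v,u_0\rangle$ when $v\ne u_0$.

For $v\ne u_i$ no planted pair occurs, so $a_v(h_i)\le\langle v,e_i'\rangle$. The Gram bound of Lemma 3 yields

$$\Big(\sum_{v\ne u_i}a_v(h_i)_+^2\Big)^{1/2}\le\sqrt2\cdot14\alpha\le20\alpha.\tag{9}$$

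We prove by induction that $\pi_{u_i}(h_i)\ge\frac12$. Take $v=u_i$. The planted contribution of the first term of (8) equals $1$ if $i=0$. For $i\ge1$ it is at least $\lambda/8=125\alpha$, by the induction hypothesis. The planted contribution of the second term is nonnegative. Hence
$$a_{u_i}(h_i)\ge125\alpha-14\alpha-\tau-6\tau\ge100\alpha.$$
By (9), $\Psi(h_i)\le a_{u_i}(h_i)+21\alpha$. Thus $\pi_{u_i}(h_i)\ge(100/121)^3>\frac12$, which completes the induction.

At the last block, $\langle u_N,x_N\rangle\ge\frac12-2\delta/\sqrt\tau-6\alpha\ge\frac13$. ∎

### C.4 The codewords must be found in order

A *batch* is a list of products with the matrices $W_i$ and $W_i^T$, all chosen before any of them is answered.

**Lemma 6.** *Let $\mathcal C$ satisfy Lemma 2 with $D=2q\le m$. Consider a randomized procedure that makes $N-1$ batches, with at most $q$ products in total for each index $i$. The probability that it submits to $W_N^T$ a vector $x$ with $|\langle u_N,x\rangle|>\gamma\|x\|$ is at most $\exp(3Nq-\gamma^2m/8)$.*

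*Proof.* Fix the procedure's randomness. At the end of batch $r$, disclose $W_r$ and $u_r$. Products with index $i$ then need to be answered only in batches $r<i$, since all later ones can be computed from the disclosure. Process these remaining products one at a time. Treat each submission and each answer as a separate step.

Let $E_i$ be the span of the vectors so far submitted to $W_i$ or returned by $W_i^T$ in these products. Let $E_i'$ be the span of those submitted to $W_i^T$ or returned by $W_i$. Set
$$s_i=\|P_{E_i}u_{i-1}\|,\qquad s_i'=\|P_{E_i'}u_i\|.$$
An *alarm* occurs at the first step at which one of these numbers exceeds $\gamma$. Given the codewords, this is a stopping time. It suffices to bound the probability of an alarm.

**(i) A reference experiment.** Draw the codewords as before, but answer each product from the Haar law, conditioned on the earlier products with the same index. At its disclosure, draw $W_r$ from the law (4), conditioned on its recorded products. Write $\mathbb E_0$ for expectation in this experiment, which we run to the end.

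Let $G_i$ be the final value of $E_i'+E_{i+1}$, with $E_{N+1}=\{0\}$. Put
$$\omega_i=\min\{\|P_{G_i}u_i\|^2,\gamma\},\qquad\Omega=\sum_{i=1}^N\omega_i.$$
The reference experiment does not use $u_i$ before the disclosure that ends batch $i$, and it never uses $u_N$. Both $G_i$ and $\omega_1,\dots,\omega_{i-1}$ are determined without using $u_i$. They are therefore jointly independent of $u_i$. Since $\dim G_i\le2q$, Lemma 2 and successive conditioning give

$$\mathbb E_0\,e^{m\Omega/4}\le e^{2Nq}.\tag{10}$$

**(ii) The likelihood ratio.** Given the codewords, the two experiments use the same conditional laws for disclosures. The ratios of their conditional laws for answers telescope. At any step, the density of the true history with respect to the reference history is thus $\prod_i\Lambda_i$, where
$$\Lambda_i=\frac{\mathbb E_{\rm Haar}\big[e^{\lambda m\langle u_i,Wu_{i-1}\rangle}\mid\text{answered products with index }i\big]}{Z_m(\lambda m)}.$$
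In particular, $\Lambda_1=1$.

Suppose that these products determine $W$ on $E$. Then $E\subseteq E_i$, $WE\subseteq E_i'$ and $\dim E\le q$. Decompose
$$\langle u_i,Wu_{i-1}\rangle=\langle P_{WE}u_i,WP_Eu_{i-1}\rangle+\langle P_{(WE)^\perp}u_i,WP_{E^\perp}u_{i-1}\rangle.$$
The first term is at most $s_is_i'$. By (F3), the second is distributed as $t\zeta_1$, where $0\le t\le1$ and $\zeta$ is uniform on the unit sphere of $\mathbb R^{m-\dim E}$. Lemma 1 gives
$$\Lambda_i\le\exp(\lambda ms_is_i'+q).$$

**(iii) The ratio at the alarm.** Each step changes only one subspace. At the alarm we therefore have $\min\{s_i,s_i'\}\le\gamma$ for every $i$. We claim that, for $i\ge2$,
$$s_is_i'\le\omega_{i-1}+\omega_i.$$
If $s_i^2$ and $s_i'^2$ are both at most $\gamma$, they are at most $\omega_{i-1}$ and $\omega_i$ respectively, and the claim follows. Otherwise one of $\omega_{i-1},\omega_i$ equals $\gamma$, while $s_is_i'\le\gamma$.

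Since $2\lambda=1/8$, the likelihood ratio at the alarm is at most $e^{Nq+m\Omega/8}$. An alarm also forces $\Omega\ge\gamma^2$. By (10),
$$\Pr(\text{alarm})\le e^{Nq}\,\mathbb E_0\big[e^{m\Omega/8}\mathbf 1_{\Omega\ge\gamma^2}\big]\le e^{Nq-\gamma^2m/8}\,\mathbb E_0e^{m\Omega/4}\le e^{3Nq-\gamma^2m/8}.\qquad∎$$

### C.5 One batch simulates $\kappa$ rounds

**Lemma 7.** *Suppose that an algorithm runs for $T=\kappa r$ rounds, and in each round applies every $O_{i,l}$ and every $O_{i,l}^T$ to at most $b$ vectors. For every value of $(W_1,\dots,W_N)$, its run can be simulated exactly in distribution using $r$ batches, with at most $6\kappa bT$ products for each index $i$.*

*Proof.* We describe the simulation for one $i$ and drop this index. The simulations for different $i$ run side by side.

Say that a vector submitted to $O_{l+1}$ or $O_l^T$ *enters at node $l$*. To answer, we multiply it by $R_l^T$, pass it to the adjacent node $l'$, and multiply it by $R_{l'}$. When it passes between nodes $\kappa$ and $\kappa+1$, we also apply $W$ or $W^T$. In each round, we perform all multiplications by the matrices $R_l^T$ first.

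**(i) Sampling the rotations.** For each interior node $1\le l\le2\kappa$, draw $2bT$ standard Gaussian vectors in advance. The algorithm does not see them. Maintain a subspace $S_l$, initially zero, on which $R_l$ has been defined.

- To compute $R_la$, add $a$ to $S_l$. Map the new direction, if there is one, to a uniform unit vector orthogonal to the old image.
- To compute $R_l^Ta$, let $a^\perp$ be the component of $a$ orthogonal to $R_lS_l$. If it is nonzero, take the next unused Gaussian $\xi$ of node $l$ and set
$$R_l^Ta^\perp=\|a^\perp\|\,P_{S_l^\perp}\xi/\|P_{S_l^\perp}\xi\|.$$
This adds $\xi$ to $S_l$.

By (F3), these rules give the correct law. Under the second rule, $R_l^Ta$ always lies in the span of the old $S_l$ and the Gaussians of node $l$, whatever $a$ is.

**(ii) The batches.** Divide the rounds into $r$ phases of length $\kappa$. Before each phase, make one batch, omitting products that are already known:

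- apply $W$ to the Gaussians of nodes $1,\dots,\kappa$, and to all vectors that have entered at node $0$;
- apply $W^T$ to the Gaussians of nodes $\kappa+1,\dots,2\kappa$, and to all vectors that have entered at node $2\kappa+1$.

In total this uses at most $4\kappa bT+2bT\le6\kappa bT$ products. Let $E$ be the subspace on which $W$ is known after the batch.

**(iii) The batches suffice.** We show that each phase starts with $S_l\subseteq E$ for $1\le l\le\kappa$, and with $S_l\subseteq WE$ for $\kappa<l\le2\kappa$. This is clear for the first phase.

Assume it for the current phase. We claim that after $t\le\kappa$ of its rounds:

- $S_l\subseteq E$ for $t<l\le\kappa$;
- for $1\le l\le\kappa$, $S_l$ lies in the span of $E$ and the vectors that entered at node $0$ during this phase.

We claim the mirrored statements, with $WE$, on the right half.

Suppose that the claim holds after $t-1$ rounds. In round $t$, the vectors leaving nodes $t,\dots,\kappa$ lie in $E$, by the observation in (i). This includes node $\kappa$, and likewise the vectors leaving node $\kappa+1$ lie in $WE$. So the simulator can apply $W$ or $W^T$ to every vector crossing the middle, and the results lie in $WE$ or $E$ respectively. Nodes $t+1,\dots,\kappa$ thus receive only vectors in $E$. The other left nodes receive only vectors in the larger span. The right half is symmetric, which proves the claim.

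The next batch adds the new boundary vectors to $E$ and $WE$. This restores the starting condition. ∎

### C.6 Proof of Theorem 1

**Parameters.** Let $C_2=\max\{2C_1,490\}$ and set
$$\mu=\frac{\sqrt{\rho\varepsilon}}{C_2},\qquad s=\frac\varepsilon{\alpha\mu},\qquad N+1=\Big\lfloor\frac\Delta{10\mu s^2}\Big\rfloor.$$
Let $\kappa$ be the largest integer with $10(4\kappa+3)^2\mu\le\ell$. By (5), $\kappa\ge1$, and $N\ge4$ if $C_0$ is large enough. Up to absolute factors, $\kappa\asymp\sqrt{\ell/\mu}$ and $N\asymp\Delta\mu/\varepsilon^2$. Hence
$$T:=\kappa(N-2)\asymp\mathcal T(\ell).$$

Put $q=7\kappa bT$, $D=2q$ and $m=C_3Nq$. Choose the absolute integer $C_3$ so large that Lemmas 2 and 4 apply and the bound of Lemma 6 is at most $1/20$. The dimension is $d=m(NJ+1)=O(bT^3)$.

**The instances.** For a function $\phi$, write $\tilde\phi=\mu s^2\phi(\cdot/s)$. Let $F=\tilde\Phi$. By (7) and Lemma 3:

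- $F(0)-\inf F\le\Delta$;
- $\tilde Q$, $\tilde Q_{\rm odd}$ and $\tilde Q_{\rm even}$ have $\ell/2$-Lipschitz gradients;
- $\nabla\tilde H$ has Lipschitz constant at most $C_1\mu\le\frac12\min\{L_f,L_g\}$;
- $\nabla^2\tilde H$ has Lipschitz constant at most $C_1\mu/s\le\rho/2$.

In models S and G, the charged term is $\tilde Q$ and the free term is $\tilde H$. The function $\tilde Q$ is a positive definite quadratic, so it is a Gaussian negative log-density up to a constant. It is also a least-squares loss with deterministic data $y$.

In model P, take $f=\tilde Q_{\rm even}$ and $g=\tilde H+\tilde Q_{\rm odd}$. Then $f=\frac12\|A\,\cdot\|^2$, where $A$ is block diagonal on the variables $w$, with blocks $\sqrt\mu J\,[-O_{i,l},\ I]$. Thus $AA^T=2\mu J^2I$, and
$$\mathrm{prox}_{\eta f}(z)=z-\frac{\eta}{1+2\eta\mu J^2}\nabla f(z).$$

**The cost of a call.** For orthogonal $O$, the gradient of $\frac12\|a'-Oa\|^2$ is $(a-O^Ta',\,a'-Oa)$. Every permitted call can therefore be answered by applying each $O_{i,l}$ and each $O_{i,l}^T$ to at most one vector, all simultaneously.

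**Conclusion.** Consider an algorithm with at most $T$ rounds of $b$ calls. Lemma 7 simulates it with $N-2$ batches. In one further batch, submit the block $x_N$ of its output to $W_N^T$. This uses at most $q$ products per index.

The condition $\|\nabla F\|\le\varepsilon$ is equivalent to $\|\nabla\Phi\|\le\alpha$ at the rescaled point. On $\mathcal G$, Lemma 5 shows that a successful output has $x_N\ne0$ and
$$\langle u_N,x_N\rangle\ge\|x_N\|/6>\gamma\|x_N\|.$$
By Lemmas 4 and 6, the success probability is at most $1/20+1/20$. ∎

## D Convergence Analysis of RISP-Prox

### D.1 Notations

Multiplying $f$ and $g$ by $\eta$ lets us assume

$$\eta=1,\qquad L_g=\tfrac18,\qquad\rho BK^2=10^{-3}.$$

Write $\beta=1-\theta$ and $v^k=x^k-x^{k-1}$, so that $v^0=0$. Allowing for a score error $\xi^k$ with $\|\xi^k\|\le\rho B^2$, the point $x^k$ minimizes

$$f(x)+\langle\nabla g(z^{k-1})+\xi^k,x\rangle+\tfrac12\|x-z^{k-1}\|^2.\tag{11}$$

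Up to a constant, (11) is at least $F(x)+\langle\xi^k,x\rangle+\frac7{16}\|x-z^{k-1}\|^2$. It is therefore coercive, and a minimizer exists.

If $x^k$ does not trigger a restart, the Cauchy–Schwarz inequality gives $\|x^k-x^0\|\le B$. We also have $\|v^k\|\le B$, and hence $\|z^k-x^0\|\le2B$.

Call step $k$ *short* if $\|x^k-z^{k-1}\|\le2B$. A step that does not trigger a restart is short. Every short step has $\|x^k-x^0\|\le4B$.

### D.2 Decrease along short steps

**Lemma 8.** *If the first $n\le K$ steps of an epoch are short, then*
$$F(x^n)-F(x^0)\le-\frac1{20K}\sum_{k=1}^n\|v^k\|^2+\frac{B^2}{80K^2}.$$

*Proof.* We may assume that $n\ge1$. Let $\hat F$ be the second-order Taylor polynomial of $F$ at $x^0$. Let $M=I-\nabla^2g(x^0)$, so that $\frac78I\preceq M\preceq\frac98I$.

In the first-order condition for (11), apply (F1) to $f$ at $x^k$ and to $g$ at $z^{k-1}$. Since $x^k-z^{k-1}=v^k-\beta v^{k-1}$, we get

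$$M(v^k-\beta v^{k-1})=-\nabla\hat F(x^k)+e^k,\qquad\|e^k\|\le(8\rho_f+2\rho_g+\rho)B^2\le9\rho B^2.\tag{12}$$

The second-order condition at $x^1$ is $\nabla^2f(x^1)+I\succeq0$. Therefore
$$\nabla^2F(x^0)+M=\nabla^2f(x^0)+I\succeq-4\rho BI\succeq-\tfrac12M.$$
Every eigenvalue $\sigma$ of $M^{-1/2}\nabla^2F(x^0)M^{-1/2}$ is thus at least $-3/2$.

Fix one vector of an orthonormal eigenbasis, with eigenvalue $\sigma$. Let $v_k$, $G_k$ and $e_k$ be the corresponding coordinates of $M^{1/2}v^k$, $M^{-1/2}\nabla\hat F(x^k)$ and $M^{-1/2}e^k$. Then
$$v_k=\beta v_{k-1}-G_k+e_k,\qquad G_k=G_{k-1}+\sigma v_k.$$
The contribution of this coordinate to $\hat F(x^k)-\hat F(x^{k-1})$ is
$$D_k=G_kv_k-\tfrac\sigma2v_k^2=G_{k-1}v_k+\tfrac\sigma2v_k^2,\qquad D_0=0.$$
We claim that

$$\sum_{k=1}^nD_k\le-\frac\theta{16}\sum_{k=1}^nv_k^2+\frac2\theta\sum_{k=1}^ne_k^2.\tag{13}$$

**Case $\sigma\ge-\theta$.** Here $D_k=\beta v_{k-1}v_k-v_k^2+e_kv_k-\frac\sigma2v_k^2$. We have $\sum v_{k-1}v_k\le\sum v_k^2$ and $e_kv_k\le\frac\theta4v_k^2+e_k^2/\theta$. Hence $\sum D_k\le-\frac\theta4\sum v_k^2+\frac1\theta\sum e_k^2$, which implies (13).

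**Case $-3/2\le\sigma<-\theta$.** Put $\bar G=(G_{k-1}+G_k)/2$. Since $\sigma<0$, we have $G_{k-1}v_{k-1}\le D_{k-1}$. Substituting the recurrence for $v_k$ into $G_{k-1}v_k$ gives
$$D_k\le\beta D_{k-1}-\bar G^2+\bar Ge_k+\Big(\frac{\sigma^2}4+\frac\sigma2\Big)v_k^2-\frac\sigma2v_ke_k.$$
Now use
$$-\bar G^2+\bar Ge_k\le\frac{e_k^2}4,\qquad\frac{\sigma^2}4+\frac\sigma2\le-\frac{|\sigma|}8,\qquad\frac{|v_ke_k|}2\le\frac{v_k^2}{16}+e_k^2.$$
We obtain $D_k\le\beta D_{k-1}-\frac\theta{16}v_k^2+2e_k^2$. After unrolling and summing, the terms with index $k$ carry the weight $\sum_{j=0}^{n-k}\beta^j\in[1,1/\theta]$. This proves (13).

Sum (13) over the eigenbasis, and apply (12) and (F1):
$$F(x^n)-F(x^0)\le-\frac7{128K}\sum_{k=1}^n\|v^k\|^2+200K^2\rho^2B^4+11\rho B^3.$$
The last two terms add up to $0.0112\,B^2/K^2\le B^2/(80K^2)$. ∎

### D.3 Proof of Theorem 2

**When the epoch restarts.** Let $n\le K$ be its last step. We show that

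$$F(x^n)-F(x^0)\le-\frac{B^2}{40K^2}.\tag{14}$$

If step $n$ is short, this follows from Lemma 8 and $\sum_{k\le n}\|v^k\|^2>B^2/K$.

Otherwise, $r:=\|x^n-z^{n-1}\|>2B$. Compare the values of (11) at $x^n$ and $x^{n-1}$. Using $L_g=1/8$ and $\|x^{n-1}-z^{n-1}\|\le B$, we find
$$F(x^n)-F(x^{n-1})\le-\tfrac7{16}r^2+\tfrac9{16}B^2+\rho B^2(r+B)\le-\tfrac14r^2\le-B^2.$$
Lemma 8 gives $F(x^{n-1})\le F(x^0)+B^2/80$, so (14) holds again.

**When the epoch does not restart.** Take $n$ from (3). Then $n\ge K/2$ and $\|v^n\|\le\sqrt2B/K$. Therefore
$$\Big\|\sum_{k=1}^n(v^k-\beta v^{k-1})\Big\|=\|v^n+\theta(x^{n-1}-x^0)\|\le(1+\sqrt2)\frac BK.$$
Average (12) over $k\le n$. Since $\nabla\hat F$ is affine and $\|\hat x-x^0\|\le B$, (F1) gives
$$\|\nabla F(\hat x)\|\le\frac98\cdot\frac{2(1+\sqrt2)B}{K^2}+9\rho B^2+\frac12\rho B^2\le\frac{6B}{K^2}.$$

**Counting the iterations.** In the original units, the last bound reads
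$$\|\nabla F(\hat x)\|\le\frac{6B}{\eta K^2}=\frac{48L_g^2}{125\rho K^4}\le\varepsilon.$$
By (14), each restart lowers $F$ by at least $B^2/(40\eta K^2)=L_g^3/(5^7\rho^2K^6)$. The total number of iterations is thus at most $K+5^7\Delta\rho^2K^7/L_g^3$. Since $K\le2L_g^{1/2}(\rho\varepsilon)^{-1/4}$, this is at most $K+10^7\,\mathcal T(L_g)$. ∎

## E Proof of Corollary 1

**Upper bounds in part 1.** In model S, apply Theorem 2. In model G, apply it with $f$ and $g$ exchanged. In both cases the proximal step involves only the free term. In model P, either version can be run, and we choose the cheaper one. By (5), the additive term $K$ is $O(\mathcal T(\ell))$.

**Lower bounds in part 1.** The function $\tilde H$ of Section C.6 has a $\rho/2$-Lipschitz Hessian. If the Hessian constant of the free term is at least $\rho/2$, the instances of Theorem 1 are admissible as they stand.

Otherwise, move $\tilde H$ into the charged term. All smoothness bounds still hold, and values and gradients are simulated as before. In model P, $\tilde H$ depends only on $x$ and $\tilde Q_{\rm even}$ only on $w$. Their proximal problem therefore splits into a known problem and the one already simulated. The proof of Theorem 1 now applies unchanged.

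**Part 2.** Let $L=L_f+L_g\le2L_f$. At each step, consider
$$\phi(x)=f(x)+\langle\nabla g(z^k),x\rangle+\tfrac1{2\eta}\|x-z^k\|^2.$$
This function is strongly convex, with condition number $\chi=O(L_f/L_g)$. A point $x$ with $\|\nabla\phi(x)\|\le\rho B^2$ is the exact proximal point for a score error of that size. Theorem 2 allows such errors.

Nesterov's method [15, Section 2.2] reduces the gradient norm of such a function by a factor $R\ge2$ in $O(\sqrt\chi\log(\chi R))$ gradient evaluations. Start it at $z^k$, where $\nabla\phi(z^k)=\nabla F(z^k)$. Lemma 8 and (14) give $F(x^k)-\inf F\le\Delta+L_gB^2$, and so
$$\|\nabla F(z^k)\|\le\sqrt{2L(\Delta+L_gB^2)}+LB.$$

We have $\rho B^2\asymp\varepsilon$, and (5) gives $L/L_g\le L/\sqrt{\rho\varepsilon}\le L\Delta/\varepsilon^2$. Both $\chi$ and the required $R$ are therefore $O(L_f\Delta/\varepsilon^2)$. Each of the $O(\mathcal T(L_g))$ outer steps costs one score call and $O\big(\sqrt{L_f/L_g}\,\log(L_f\Delta/\varepsilon^2)\big)$ gradients of $f$. Multiplying proves the claim. ∎
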